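# Stochastic generalized Nash equilibrium seeking under partial-decision information: a pathwise proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franci and Grammatico proved the almost sure convergence of four distributed algorithms for stochastic generalized Nash equilibrium problems under partial-decision information. We derive all four theorems from one deterministic estimate: if the gradient errors are square summable, then so is the distance from the equilibrium. The proof is a telescoping sum followed by the Cauchy–Schwarz inequality. It uses no martingale theory, cocoercivity or cluster-point argument. It also allows biased errors, lowers the consensus gain required for network games, and removes the gain condition for aggregative games.

## 1 Introduction

In a stochastic generalized Nash equilibrium problem (SGNEP), several agents minimize interdependent expected costs while sharing a set of constraints. Two kinds of information may be missing. The expectations can only be sampled, and, under partial-decision information, each agent must estimate the decisions of its competitors from the messages of its neighbors.

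Franci and Grammatico [1] handle both difficulties with four algorithms, which build on the deterministic schemes of [2–5]. Their main result [1, Theorems 1–4] is that, for a strongly monotone game and growing batch sizes, each algorithm converges almost surely (a.s.) to the variational equilibrium. Their proof characterizes the zeros of an extended operator and splits it into a maximally monotone part and a restricted cocoercive part. It then transfers these properties to a weighted metric, bounds a fixed-point residual in conditional expectation, applies the Robbins–Siegmund lemma [6], and passes to cluster points.

We know of no later proof of these theorems. Supermartingale arguments also underlie the general theory of stochastic forward-backward splitting [7] and the analysis of the best-response scheme of Huang and Hu [8]. The recent Lyapunov analysis in [9] concerns a different, deterministic iteration.

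Our starting point is that weakening strong monotonicity to cocoercivity discards a useful term, the squared distance of the decisions from the equilibrium. If that term is kept, it absorbs the noise on each sample path, and its summability already gives convergence. This has the following consequences.

- One deterministic lemma proves all four theorems. The only probabilistic fact in the convergence proof is that a nonnegative random variable with finite mean is finite a.s.
- For network games, the consensus gain may be smaller than in [1,2], and the step sizes allowed in [1] remain admissible.
- For aggregative games, the same lemma gives convergence for every nonnegative gain on every connected graph.

Several ingredients are borrowed. The weighted metric is that of He and Yuan [10], Condat [11] and Vũ [12], brought to games in [5]. Treating an inexact primal-dual step as a perturbed proximal-point step is done, for ergodic rates, in [13]. Restricted strong monotonicity of the augmented mappings is known from [2, Lemma 3] and [3, Lemma 4]; we prove the versions we need. Truncated $\ell^2$ norms come from small-gain theory [14], which was applied to distributed optimization in [15]. Our contribution is the short route from these ingredients to the theorems.

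**Paper organization.** Sections 2 and 3 fix the notation and the problem. Sections 4 and 5 state the algorithms and the theorems. Section 6 proves the lemma, which Sections 7 and 8 apply to network and aggregative games. Section 9 concludes.

## 2 Preliminaries and notation

Norms are Euclidean, and $\|\omega\|_\Phi^2=\langle\Phi\omega,\omega\rangle$. For a sequence $(a^k)_{k\ge0}$ we write
$$\|a^k\|_{[K]}=\Big(\sum_{k=0}^K\|a^k\|^2\Big)^{1/2}.$$

**Convex analysis.** A set-valued map $\mathcal M$ is monotone if $\langle p-p',\omega-\omega'\rangle\ge0$ whenever $p\in\mathcal M(\omega)$ and $p'\in\mathcal M(\omega')$. If $f$ is proper, convex and lower semicontinuous, then $\partial f$ is monotone with closed graph, $\operatorname{prox}_f$ is nonexpansive, and $p=\operatorname{prox}_f(q)$ if and only if $q-p\in\partial f(p)$. For the indicator of a nonnegative orthant, these two maps are the normal cone $\mathrm N_+$ and the projection $[\cdot]_+$.

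**Graph theory.** For $u=\operatorname{col}(u_1,\dots,u_N)$, let $\operatorname{avg}(u)=\frac1N\sum_iu_i$ and $u^\perp=u-\mathbf 1\otimes\operatorname{avg}(u)$. A connected undirected graph with weights $w_{ij}$ has Laplacian $L=V^\top V$, where $V$ is the weighted incidence matrix. Both matrices act blockwise on stacked vectors, and
$$\operatorname{null}L=\operatorname{null}V=\{u:u^\perp=0\},\qquad \operatorname{range}L=\operatorname{range}V^\top=\{u:\operatorname{avg}(u)=0\}.\tag{1}$$
Moreover $\langle Lu,u\rangle\ge\lambda_2(L)\|u^\perp\|^2$, where $\lambda_2(L)>0$ is the smallest nonzero eigenvalue.

## 3 Stochastic generalized Nash equilibrium problems under partial-decision information

### 3.1 Problem setup

There are $N\ge2$ agents, with joint decision $x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^n$. Agent $i$ solves
$$\min_{x_i}\ \mathbb E[f_i(x,\xi_i)]+g_i(x_i)\quad\text{s.t.}\quad Ax\le b,\tag{2}$$
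where $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^m$. We set $g(x)=\sum_ig_i(x_i)$, $\mathcal X=\{x\in\operatorname{dom}g:Ax\le b\}$, $\mathbf A=\operatorname{diag}(A_i)$ and $\mathbf b=\operatorname{col}(b_i)$.

**Assumption 1** (Convexity and constraint qualification). Each $g_i$ is convex and lower semicontinuous, with nonempty compact domain. Each $\mathbb E[f_i(x,\xi_i)]$ is convex and differentiable in $x_i$, with gradient $F_i(x)=\mathbb E[\nabla_{x_i}f_i(x,\xi_i)]$. The set $\mathcal X$ meets the relative interior of $\operatorname{dom}g$, as it does under Slater's condition.

**Assumption 2** (Strong monotonicity). The pseudogradient $F=\operatorname{col}(F_i)$ is $\ell$-Lipschitz on $\mathbb R^n$, and for some $\eta>0$ it satisfies $\langle F(x)-F(x'),x-x'\rangle\ge\eta\|x-x'\|^2$ for all $x,x'$.

**Assumption 3** (Connectivity). The communication graph is undirected and connected.

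A variational equilibrium (v-SGNE) is a point $x^*\in\mathcal X$ such that
$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathcal X.\tag{3}$$
By convexity, such a point solves all the problems (2) simultaneously. There is exactly one. Indeed, with $\iota_{\mathcal X}$ the indicator of $\mathcal X$, (3) says that $x^*$ is a fixed point of $x\mapsto\operatorname{prox}_{r(g+\iota_{\mathcal X})}(x-rF(x))$, and this map is a contraction for $r=\eta/\ell^2$.

We use the multiplier theorem in the following form [16, Theorems 28.2 and 28.3]: a minimizer of a proper convex function under affine constraints satisfies the Karush–Kuhn–Tucker conditions, provided that some feasible point lies in the relative interior of the domain. Applied to $\langle F(x^*),\cdot\rangle+g$, it gives $\lambda^*\in\mathbb R^m_{\ge0}$ with
$$-F(x^*)-A^\top\lambda^*\in\partial g(x^*),\qquad Ax^*-b\in\mathrm N_+(\lambda^*).\tag{4}$$

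### 3.2 Approximation scheme

At iteration $k$, each agent evaluates its partial gradient at its own estimates and replaces the expectation with a sample average. Let $\epsilon^k\in\mathbb R^n$ collect the resulting sampling errors.

**Assumption 4** (Summable second moments). $\sum_k\mathbb E\|\epsilon^k\|^2<\infty$.

The scheme of [1] averages $M_k$ fresh independent samples, with $M_k$ growing at least as fast as $k^{1+a}$ for some $a>0$. If each sample has variance at most $\sigma^2$ at the points queried, then $\mathbb E\|\epsilon^k\|^2\le N\sigma^2/M_k$. Up to the constant, this is the bound that [1, Eq. (12)] imposes along the iterates, and it implies Assumption 4.

By monotone convergence, $\sum_k\|\epsilon^k\|^2$ has finite mean. Hence
$$C_\epsilon:=\Big(\sum_{k\ge0}\|\epsilon^k\|^2\Big)^{1/2}<\infty\quad\text{a.s.}\tag{5}$$
All the proofs below take place on one fixed sample path satisfying (5).

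## 4 Stochastic algorithms for network games

Agent $i$ stores a vector $\hat x_i\in\mathbb R^n$. Its $i$-th block is the decision $x_i$, and its other blocks $\hat x_{i,-i}$ estimate the other decisions. Let $\hat x=\operatorname{col}(\hat x_i)$, and let $R$ be the coordinate selection with $R\hat x=x$.

The extended pseudogradient $F_p(\hat x)=\operatorname{col}(F_i(\hat x_i))$ satisfies $F_p(\mathbf 1\otimes x)=F(x)$. It has a Lipschitz constant $\ell_p\le\ell$, because each $F_i$ is $\ell$-Lipschitz.

Agent $i$ also stores a multiplier $\lambda_i\in\mathbb R^m_{\ge0}$ and an auxiliary variable $z_i\in\mathbb R^m$, stacked in $\lambda$ and $z$. The diagonal matrices $\alpha,\nu,\delta$ collect the local step sizes $\alpha_i,\nu_i,\delta_i$, and $\operatorname{prox}_{\alpha g}$ applies $\operatorname{prox}_{\alpha_ig_i}$ to block $i$. Initial values are arbitrary unless specified.

### 4.1 Node-based algorithm

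**Algorithm 1.** Given a gain $c>0$, update the decisions and estimates by
$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\alpha g}\big[x^k-\alpha\big(F_p(\hat x^k)+\epsilon^k+cRL\hat x^k+\mathbf A^\top\lambda^k\big)\big],\\
\hat x^{k+1}_{i,-i}&=\hat x^k_{i,-i}-\alpha_ic\textstyle\sum_jw_{ij}\big(\hat x^k_{i,-i}-\hat x^k_{j,-i}\big),
\end{aligned}\tag{6}$$
and the dual variables by
$$\begin{aligned}
z^{k+1}&=z^k+\nu L\lambda^k,\\
\lambda^{k+1}&=\big[\lambda^k+\delta\big(\mathbf A(2x^{k+1}-x^k)-\mathbf b-L(2z^{k+1}-z^k)\big)\big]_+.
\end{aligned}\tag{7}$$

We require
$$c\,\lambda_2(L)>\frac{(\ell+\ell_p)^2}{4\eta}.\tag{8}$$
The gain is fixed in [1, Section 7.1] by the stronger condition that has $\ell_p$ added to the right-hand side.

**Theorem 1.** *Under Assumptions 1–4 and (8), there is $t>0$ such that, whenever all $\alpha_i,\nu_i,\delta_i$ lie in $(0,t)$, the iterates of Algorithm 1 satisfy $x^k\to x^*$ a.s.*

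*Proof.* See Section 7. The value of $t$ is given in (14). ∎

### 4.2 Edge-based algorithm

**Algorithm 2.** Take $z^0=0$ and a common scalar step $\nu$. Perform (6), followed by
$$\begin{aligned}
z^{k+1}&=z^k+\nu L\lambda^k,\\
\lambda^{k+1}&=\big[\lambda^k+\delta\big(\mathbf A(2x^{k+1}-x^k)-\mathbf b-(2z^{k+1}-z^k)\big)\big]_+.
\end{aligned}\tag{9}$$

**Theorem 2.** *Theorem 1 also holds for Algorithm 2.*

*Proof.* See Section 7. ∎

**Remark 1.** The algorithm boxes in the arXiv version of [1] differ slightly from the operator iterations analyzed there, and we follow the latter. The $z$-update has a plus sign, as in [2]. The proximal map is that of $\alpha_ig_i$, all disagreement terms are Laplacian terms, and $c$ multiplies every estimate update. The initialization $z^0=0$ is that of [1, Section 7.2].

## 5 Stochastic aggregative games

Suppose now that all decisions have the same dimension and that $f_i=f_i(x_i,\operatorname{avg}(x),\xi_i)$. Then $F_i(x)=F^a_i(x_i,\operatorname{avg}(x))$, and we set $F_a(x,u)=\operatorname{col}(F_i^a(x_i,u_i))$.

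The map $F_a$ is Lipschitz, since $F_i^a(x_i,u_i)$ is the value of $F_i$ when every $j\ne i$ plays $(Nu_i-x_i)/(N-1)$. Let $\ell_u$ be its Lipschitz constant in $u$.

Agent $i$ estimates the average by $u_i=x_i+s_i$. We take $s^0=0$ and a common tracking step $\gamma$. These choices give the invariance $\operatorname{avg}(s^k)=0$, on which the analysis in [1] also relies.

### 5.1 Node-based algorithm

**Algorithm 3.** Given a gain $c\ge0$, set $u^k=x^k+s^k$ and perform
$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\alpha g}\big[x^k-\alpha\big(F_a(x^k,u^k)+\epsilon^k+cLu^k+\mathbf A^\top\lambda^k\big)\big],\\
s^{k+1}&=s^k-\gamma Lu^k,
\end{aligned}\tag{10}$$
followed by (7).

**Theorem 3.** *Let Assumptions 1–4 hold.*

*(i) For every $c\ge0$ and $\gamma\in(0,2/\|L\|)$, there is $t>0$ such that, whenever all $\alpha_i,\nu_i,\delta_i$ lie in $(0,t)$, the iterates of Algorithm 3 satisfy $x^k\to x^*$ a.s.*

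*(ii) If*
$$c\,\lambda_2(L)>\frac{\ell_u^2}{4\eta},\tag{11}$$
*then there is a single $t>0$ for which this conclusion holds for all $\gamma\in(0,ct)$.*

*Proof.* See Section 8. ∎

**Remark 2.** Algorithm 3 of [1] has $c=1$. The proof in [1, Section 8.1] needs $\gamma$ to be small and a matrix $\Upsilon_a$ to be positive definite. The latter is condition (11) with $c=1$, which is not among the stated hypotheses. Part (i) proves the theorem without it, and part (ii) covers the regime of that proof. Our explicit constants for aggregative games differ from those of [1].

### 5.2 Edge-based algorithm

**Algorithm 4.** Take $z^0=0$ and a common scalar step $\nu$. Perform (10), followed by (9).

**Theorem 4.** *Theorem 3 also holds for Algorithm 4.*

*Proof.* See Section 8. ∎

## 6 Convergence analysis: A deterministic lemma

The two dual updates are both of the form
$$\begin{aligned}
v^{k+1}&=v^k+\nu B^\top\lambda^k,\\
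\lambda^{k+1}&=\big[\lambda^k+\delta\big(\mathbf A(2x^{k+1}-x^k)-\mathbf b-B(2v^{k+1}-v^k)\big)\big]_+.
\end{aligned}\tag{12}$$
For (7), take $B=L$ and $v=z$. For (9), take $B=V^\top$ and $v^0=0$, so that $z^k=V^\top v^k$ for all $k$.

The primal updates will be written as
$$T^{-1}(y^k-y^{k+1})-h^k\in R^\top\big(\partial g(x^{k+1})+\mathbf A^\top\lambda^k\big),\qquad x^k=Ry^k.\tag{13}$$
Here $y^k$ and $h^k$ lie in a Euclidean space $Y$, the linear map $R:Y\to\mathbb R^n$ satisfies $RR^\top=I$, and the step-size map $T$ is symmetric positive definite on $Y$. Let $\tau$ be the smallest eigenvalue of
$$\Phi=\begin{bmatrix}T^{-1}&0&-R^\top\mathbf A^\top\\0&\nu^{-1}&B^\top\\-\mathbf AR&B&\delta^{-1}\end{bmatrix}.$$

**Lemma 1.** *Let Assumptions 1–3 hold, and let $\omega^k=(y^k,v^k,\lambda^k)$ satisfy (12) and (13). Suppose there are a continuous map $H:Y\to Y$, a point $y^*$ with $Ry^*=x^*$ and $H(y^*)=R^\top F(x^*)$, and constants $\mu,\theta>0$ and $C\ge0$ such that*

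- *(a) $\langle H(y)-H(y^*),y-y^*\rangle\ge\mu\|y-y^*\|^2$ for all $y\in Y$;*
- *(b) $\|h^k-H(y^{k+1})\|_{[K]}\le\theta\|y^{k+1}-y^k\|_{[K]}+C$ for all $K$.*

*If $\tau>\theta^2/(2\mu)$, then $\sum_k\|y^k-y^*\|^2<\infty$. In particular, $x^k\to x^*$.*

The off-diagonal part of $\Phi$ has norm at most $\|\mathbf A\|+\|B\|$. The condition on $\tau$ therefore holds whenever $\|T\|$, $\|\nu\|$ and $\|\delta\|$ are smaller than
$$t=\Big(\frac{\theta^2}{2\mu}+\|\mathbf A\|+\|B\|\Big)^{-1}.\tag{14}$$
This bound does not involve $C$, the only constant that will depend on the sample path.

*Proof.* The map
$$\mathcal M(y,v,\lambda)=\begin{bmatrix}R^\top\big(\partial g(Ry)+\mathbf A^\top\lambda\big)\\-B^\top\lambda\\ \mathrm N_+(\lambda)+\mathbf b-\mathbf ARy+Bv\end{bmatrix}$$
is monotone, because $\partial g$ and $\mathrm N_+$ are monotone and the linear part is skew-symmetric. Row by row, (13) and (12) say that
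$$\Phi(\omega^k-\omega^{k+1})-(h^k,0,0)\in\mathcal M(\omega^{k+1}).\tag{15}$$

By (1), there is $v^*$ with $Bv^*=(\mathbf Ax^*-\mathbf b)^\perp$. Then $\mathbf Ax^*-\mathbf b-Bv^*=\mathbf 1\otimes\frac1N(Ax^*-b)$. By (1) and (4), the point $\omega^*=(y^*,v^*,\mathbf 1\otimes\lambda^*)$ thus satisfies
$$-(H(y^*),0,0)\in\mathcal M(\omega^*).\tag{16}$$

Monotonicity, applied to (15) and (16), gives
$$2\langle\Phi(\omega^k-\omega^{k+1}),\omega^{k+1}-\omega^*\rangle\ge2\langle h^k-H(y^*),y^{k+1}-y^*\rangle.$$
With $E_k=\|\omega^k-\omega^*\|^2_\Phi\ge0$, the left side equals $E_k-E_{k+1}-\|\omega^{k+1}-\omega^k\|_\Phi^2$. On the right, add and subtract $H(y^{k+1})$ and use (a). We obtain
$$\tau\|\omega^{k+1}-\omega^k\|^2+2\mu\|y^{k+1}-y^*\|^2\le E_k-E_{k+1}+2\|h^k-H(y^{k+1})\|\,\|y^{k+1}-y^*\|.\tag{17}$$

Put $D=\|\omega^{k+1}-\omega^k\|_{[K]}$ and $S=\|y^{k+1}-y^*\|_{[K]}$. Sum (17) over $k\le K$, and apply the Cauchy–Schwarz inequality and (b):
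$$\tau D^2+2\mu S^2\le E_0+2(\theta D+C)S.\tag{18}$$
Since $2\theta DS\le\tau D^2+\theta^2S^2/\tau$, it follows that
$$\big(2\mu-\theta^2/\tau\big)S^2\le E_0+2CS.$$
The coefficient on the left is positive, so $S$ is bounded independently of $K$. ∎

**Remark 3** (Multipliers). The theorems concern only $x^k$, but the whole sequence $\omega^k$ converges too, by Opial's argument [17]. Since $S$ is bounded, (18) bounds $D$. By (b), the sequence $h^k-H(y^{k+1})$ is then square summable, so the last term of (17) is summable. Hence $\|\omega^k-\omega^*\|_\Phi$ converges for every solution $\omega^*$ of (16) with first component $y^*$. In particular, $(\omega^k)$ is bounded.

The graph of $\mathcal M$ is closed, because $RR^\top=I$. Passing to the limit in (15) shows that any cluster point is such a solution, so it is the limit of the whole sequence. At this limit, the second row of (16) says that the local multipliers agree. The first row and the sum of the blocks of the third row say that their common value satisfies (4).

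## 7 Convergence analysis for network games

*Proof of Theorems 1 and 2.* The update (6) has the form (13), with $y=\hat x$, $T=\operatorname{diag}(\alpha_iI_n)$ and
$$H(y)=R^\top F_p(y)+cLy,\qquad h^k=H(y^k)+R^\top\epsilon^k.$$
The point $y^*=\mathbf 1\otimes x^*$ satisfies $Ry^*=x^*$ and $H(y^*)=R^\top F(x^*)$. The map $H$ is Lipschitz with constant $\theta=\ell_p+c\|L\|$, so (b) holds with $C=C_\epsilon$.

To check (a), take any $y$, and let $\bar y=\operatorname{avg}(y)$ and $x=Ry=\bar y+Ry^\perp$. Then
$$\|F_p(y)-F(x)\|\le\|F_p(y)-F_p(\mathbf 1\otimes\bar y)\|+\|F(\bar y)-F(x)\|\le(\ell_p+\ell)\|y^\perp\|.$$
Consequently,
$$\begin{aligned}
\langle H(y)-H(y^*),y-y^*\rangle&=\langle F_p(y)-F(x^*),x-x^*\rangle+c\langle Ly,y\rangle\\
&\ge\eta\|x-x^*\|^2-(\ell+\ell_p)\|x-x^*\|\,\|y^\perp\|+c\lambda_2(L)\|y^\perp\|^2.
\end{aligned}$$
By (8), this quadratic form in $(\|x-x^*\|,\|y^\perp\|)$ is positive definite. Let $\kappa>0$ be its smallest eigenvalue. The orthogonal decomposition $y-y^*=\mathbf 1\otimes(x-x^*-Ry^\perp)+y^\perp$ gives
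$$\|y-y^*\|^2\le(2N+1)\big(\|x-x^*\|^2+\|y^\perp\|^2\big).$$
Thus (a) holds with $\mu=\kappa/(2N+1)$. Lemma 1 gives $x^k\to x^*$ on every path satisfying (5), for either choice of $B$. ∎

**Remark 4.** Any valid modulus in (a) may be used. The step-size condition of [1, Section 7] reads $\|\Phi^{-1}\|<2\mu_p/\theta_p^2$, where $\mu_p$ is such a modulus and $\theta_p\ge\theta$. It therefore implies the condition of Lemma 1.

## 8 Convergence analysis for aggregative games

*Proof of Theorems 3 and 4.* By (1) and (10), $\operatorname{avg}(s^k)=0$ for all $k$. Whenever $\operatorname{avg}(s)=0$, the vector $u=x+s$ equals $\mathbf 1\otimes\operatorname{avg}(x)+u^\perp$, and so
$$\|F_a(x,u)-F(x)\|\le\ell_u\|u^\perp\|.\tag{19}$$

*Part (i).* We treat the tracking error as part of the gradient error. The first line of (10) has the form (13), with $y=x$, $R=I$, $T=\alpha$ and $h^k=F_a(x^k,u^k)+cLu^k+\epsilon^k$. Take $H=F$ and $y^*=x^*$, so that (a) holds with $\mu=\eta$. Writing $q^k=(u^k)^\perp$, we get from (19)
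$$\|h^k-F(x^{k+1})\|\le\ell\|x^{k+1}-x^k\|+(\ell_u+c\|L\|)\|q^k\|+\|\epsilon^k\|.\tag{20}$$

By (10), $q^{k+1}=(I-\gamma L)q^k+(x^{k+1}-x^k)^\perp$. Since $0<\gamma<2/\|L\|$, the map $I-\gamma L$ has norm $\rho<1$ on vectors of zero average. Therefore
$$\|q^k\|_{[K]}\le\|q^0\|+\|q^{k+1}\|_{[K]}\le\|q^0\|+\rho\|q^k\|_{[K]}+\|x^{k+1}-x^k\|_{[K]}.$$
Solving for $\|q^k\|_{[K]}$ and using (20) gives (b), with
$$\theta=\ell+\frac{\ell_u+c\|L\|}{1-\rho},\qquad C=C_\epsilon+(\theta-\ell)\|q^0\|.$$
Lemma 1 applies for either choice of $B$.

*Part (ii).* We now include $s$ in the state. On $Y=\{(x,s):\operatorname{avg}(s)=0\}$, the update (10) has the form (13), with $R(x,s)=x$, $T=\operatorname{diag}(\alpha,\frac\gamma cI)$ and
$$H(x,s)=\big(F_a(x,u)+cLu,\ cLu\big),\qquad h^k=H(y^k)+R^\top\epsilon^k,$$
where $u=x+s$. The map $H$ sends $Y$ to $Y$ and has a Lipschitz constant $\theta$ independent of $\gamma$, so (b) holds with $C=C_\epsilon$.

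Let $y^*=(x^*,s^*)$ with $s^*=-(x^*)^\perp$. Then $H(y^*)=R^\top F(x^*)$, and by (19),
$$\begin{aligned}
\langle H(y)-H(y^*),y-y^*\rangle&=\langle F_a(x,u)-F(x^*),x-x^*\rangle+c\langle Lu,u\rangle\\
&\ge\eta\|x-x^*\|^2-\ell_u\|x-x^*\|\,\|u^\perp\|+c\lambda_2(L)\|u^\perp\|^2.
\end{aligned}$$
By (11), this quadratic form has smallest eigenvalue $\kappa>0$. Since $s-s^*=u^\perp-(x-x^*)^\perp$, we have
$$\|y-y^*\|^2\le3\big(\|x-x^*\|^2+\|u^\perp\|^2\big).$$
Thus (a) holds with $\mu=\kappa/3$. The number $t$ in (14) is independent of $\gamma$, and Lemma 1 applies whenever $\gamma/c$ and all $\alpha_i,\nu_i,\delta_i$ lie in $(0,t)$. ∎

## 9 Conclusion

The four algorithms of [1] converge for a deterministic reason: they turn square-summable gradient errors into square-summable decision errors. Sampling matters only in making the gradient errors square summable almost surely. The argument relies on strong monotonicity of the pseudogradient, which all four theorems assume, and it does not address games that are only cocoercive.
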